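# Comparing regression curves without a model: efficient inference for the area between the curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the area between two regression curves when the experimenter chooses the covariates and nothing is assumed about the curves except a bound on their difference. For normal errors with standard deviations $\sigma_1,\sigma_2$ we construct a sequential design and an estimate which, after studentization, is asymptotically standard normal uniformly over all such curves. With $n$ observations its asymptotic variance is at most $(\sigma_1+\sigma_2)^2\log n/(\sqrt{2\pi e}\,n)$, and no design and no estimate can improve on this constant. The same procedure attains an explicit local efficiency bound and yields an asymptotically maximin equivalence test. If the design must be fixed before any response is seen, the efficient variance is $2(\sigma_1+\sigma_2)^2\log n\log\log n/n$.

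Keywords: equivalence testing, comparison of curves, sequential design, asymptotic efficiency, nested expectation

AMS Subject classification: 62G10; 62L05; 62G20

## 1 Introduction

Whether two treatments have practically the same dose response relationship is usually decided by an equivalence test. One fixes a distance $d$ between the regression curves $m_1,m_2$ and a margin $\epsilon$, and tests
$$H_0: d\ge\epsilon\qquad\text{versus}\qquad H_1:d<\epsilon .\tag{1.1}$$
Dette et al. (2018) developed bootstrap tests for the maximal deviation and the $L^2$-distance, and Dette and Schorning (2016) determined optimal designs for comparing curves. Bastian et al. (2023) proposed the area
$$d_1=\int_{\mathcal X}|m_1(x)-m_2(x)|\,dx .$$
They derived the limit distribution of a plug-in estimate, which need not be normal if the curves coincide on a set of positive measure. They also gave confidence intervals and tests which are asymptotically valid at a fixed pair of curves. All these methods require correctly specified parametric models. This raises two questions. Is a model needed at all? And how much power can a test of (1.1) have if its level must hold for all curves simultaneously?

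For the maximal deviation some assumption is indispensable, because a narrow spike escapes every design. The area, however, is the mean of $|m_1(x)-m_2(x)|$ at a random point $x$. It can therefore be estimated from replicated observations at randomly chosen covariates.

In simulation theory such a quantity is called a nested expectation. The multilevel estimate of Giles and Goda (2019) has mean squared error $O(\log^2n/n)$ in general and $O(1/n)$ under margin conditions. Broadie et al. (2011) and Giles and Haji-Ali (2019) choose the number of replicates sequentially. Lee and Valiant (2021) and Wang et al. (2022) compare sequential and non-sequential sampling for other functionals of a population of means. The closest work is the preprint arXiv:2612.50848, which obtains lower bounds for convex nested expectations under sequential sampling by combining perturbations at several scales around one point. Our priors are also of this type, and we claim no priority for this device or for the logarithmic order of the sequential risk.

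These works concern the order of magnitude of the sampling cost. Confidence intervals of optimal length and tests of optimal power require a limit distribution and an exact efficiency bound. To our knowledge neither was available, and this paper provides both. Section 2 gives a uniform central limit theorem and shows that its variance is optimal, globally and locally, among all designs. Section 3 describes the design, which essentially keeps sampling at a covariate as long as the $z$-statistic there exceeds one in absolute value. Section 4 determines the maximin power for (1.1) and the required sample size. All proofs are in Section 5.

## 2 Comparing the area between arbitrary curves

We observe
$$Y_i=m_{\ell_i}(x_i)+\eta_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $\ell_i\in\{1,2\}$ is the group, $x_i$ belongs to a set $\mathcal X$ of Lebesgue measure $\lambda(\mathcal X)=1$, and $\eta_i$ is centred normal with known variance $\sigma_{\ell_i}^2$. A *sequential design* chooses $(\ell_i,x_i)$, or stops early, on the basis of the earlier observations and auxiliary random numbers. A *non-sequential design* uses only the random numbers.

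Put $\theta=m_1-m_2$ and $\sigma=\sigma_1+\sigma_2$, and let $\mathcal M$ be the set of all pairs of Borel functions with $|\theta|\le B$. Throughout, $\xi$ is a standard normal variable with density $\varphi$, distribution function $\Phi$ and quantiles $z_\alpha$. We treat the two classes of designs in parallel and define
$$
\begin{aligned}
&\text{sequential:}&v_n&=\frac{\sigma^2}{\sqrt{2\pi e}}\,\frac{\log n}{n},&\psi(d)&=(1-d/B)^2,\\
&\text{non-sequential:}&v_n&=2\sigma^2\,\frac{\log n\,\log\log n}{n},&\psi(d)&=1-d/B .
\end{aligned}\tag{2.2}
$$

The difficulty of a particular pair of curves depends on how $|\theta|$ is spread over the orders of magnitude between $n^{-1/2}$ and $1$. We call the distribution function
$$W_n(s)=\lambda\{x:|\theta(x)|\le Bn^{(s-1)/2}\},\qquad 0\le s\le1,$$
the *profile* of the pair. For a distribution function $W$ on $[0,1]$ with almost everywhere derivative $W'$, let
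$$\Gamma(W)=2\Big(\int_0^1\sqrt{W(s)W'(s)}\,ds\Big)^2 .\tag{2.3}$$
The Cauchy–Schwarz inequality gives $\Gamma(W)\le W(1-)^2\le1$. The value $1$ is attained by $W(s)=\sqrt s$.

**Theorem 2.1.** *Let Assumptions 1–3 in Section 5 hold. For either class of designs, the statistics $\hat d_1$ and $\hat v$ of Algorithm 2 below satisfy*
$$\sup_{\mathcal M}\ \sup_{y\in\mathbb R}\Big|\mathbb P\Big(\frac{\hat d_1-d_1}{\sqrt{\hat v}}\le y\Big)-\Phi(y)\Big|\to0,\tag{2.4}$$
*and $\hat v\le(\psi(d_1)+o_{\mathbb P}(1))v_n$ uniformly over $\mathcal M$. In the sequential case, along every sequence in $\mathcal M$ whose profiles converge weakly to $W$,*
$$\hat v\le(\Gamma(W)+o_{\mathbb P}(1))\,v_n .\tag{2.5}$$

Thus the intervals $[0,\hat d_1+z_{1-\alpha}\sqrt{\hat v}]$ and $\hat d_1\pm z_{1-\alpha/2}\sqrt{\hat v}$ have asymptotic coverage $1-\alpha$ uniformly over $\mathcal M$. No condition is imposed on the set where the curves coincide or on the dimension of $\mathcal X$. The next result shows that these variances cannot be improved.

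**Theorem 2.2.** *Let Assumptions 1–3 hold and let $\mathcal L:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing. For every sequence of designs in the given class and all estimates $\tilde d_1$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal M}\ \mathbb E\,\mathcal L\big(|\tilde d_1-d_1|/\sqrt{v_n}\big)\ge\mathbb E\,\mathcal L(|\xi|).\tag{2.6}$$
*In the sequential case, for every $W$ and every weakly open neighbourhood $\mathcal U$ of $W$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal M:\,W_n\in\mathcal U}\ \mathbb E\,\mathcal L\big(|\tilde d_1-d_1|/\sqrt{v_n}\big)\ge\mathbb E\,\mathcal L\big(\sqrt{\Gamma(W)}\,|\xi|\big).\tag{2.7}$$

**Remark 2.3.**

(a) The two theorems match for bounded losses. A small modification of $\hat d_1$ also attains the bounds for quadratic loss, so the minimax mean squared error is $(1+o(1))v_n$.

(b) The lower bounds remain true if the curves are required to be polynomials of unrestricted degree.

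(c) For a fixed pair of curves the limiting profile is concentrated on $\{0,1\}$, so the sequential design gives $\hat v=o_{\mathbb P}(v_n)$. The variance $v_n$ is the price of a guarantee over all curves.

## 3 Design methodology

We rescale the responses so that $\sigma=1$. A *batch of size $k$* at $x$ consists of $\lceil k\sigma_\ell\rceil$ observations from group $\ell$, for $\ell=1,2$. The difference of the two group means has variance at most $1/k$, and we add an independent centred normal variable to make the variance exactly $1/k$. A batch then acts as the mean of $k$ observations from $\mathcal N(\theta(x),1)$ and costs at most $k+2$ observations.

Let $n$ be large, put $L=\log n$, and define
$$
\begin{aligned}
&\text{sequential:}&K&=L^{1/8},&g(z)&=(z^2-1)_+\mathbf 1\{|z|\le2K\}+1/L,&\gamma&=1,\\
&\text{non-sequential:}&K&=\sqrt{2\log L}+2,&g(z)&=1,&\gamma&=K^2 .
\end{aligned}
$$
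In both cases let
$$\delta=K^{-1/4},\qquad R=\lceil\log K\rceil,\qquad k_0=\lceil K^3\rceil,\qquad k_j=\lceil(1+\delta)k_{j-1}\rceil .$$
Let $J$ be the first index with $k_J\ge n/\sqrt L$, and put $j_r=\lfloor rJ/R\rfloor$. The stages $j_{r-1}<j\le j_r$ form *band* $r$, for $r=1,\dots,R$. These sequences are chosen to simplify the proofs and are not recommendations for small samples.

At a point $x$, let $Z_j$ be $\sqrt{k_j}$ times the pooled mean of successive batches of total size $k_j$. Let $\hat\theta_j$ be the mean of a separate batch of size $\lceil k_j/K\rceil$, and put
$$S_j=\operatorname{sgn}(Z_j)\mathbf 1\{|Z_j|>K\},\qquad D_j=(S_j-S_{j-1})\hat\theta_j .$$
If $x$ is uniform on $\mathcal X$, then $S_0\hat\theta_0+\sum_{j=1}^JD_j$ has mean $\mathbb E[\theta(x)S_J]$, which is close to $d_1$. We estimate this sum by random truncation and reweighting, as in Rhee and Glynn (2015), with truncation probabilities that depend on the data.

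**Algorithm 1 (one run in band $r$).** Put $i=j_{r-1}$ and $\pi_j(z)=k_i\,g(z)/(K^3k_j)$.

1. Draw $x$ uniformly from $\mathcal X$ and observe $Z_i$. Continue with probability $\pi_i(Z_i)$.
2. For $j=i+1,\dots,j_r$, as long as the run continues, observe $Z_j$ and $\hat\theta_j$ and record $D_j/\pi_{j-1}(Z_{j-1})$. Continue with probability $q_j(Z_j)$, where
$$q_j(z)=\frac{\rho_j^2\,g(z)}{\mathbb E\,g\big(\rho_jz+(1-\rho_j^2)^{1/2}\xi\big)},\qquad\rho_j=\sqrt{k_{j-1}/k_j}.$$
3. Return the sum $X_r$ of the recorded values.

Let $T_r$ be the number of observations used by a run. For uniform $x$ define
$$p_r=\mathbb P(S_{j_r}\ne S_{j_{r-1}}),\qquad w_r=\mathbb P(S_{j_{r-1}}=0).$$
Put $c_r=2\varphi(1)w_r$ in the sequential case and $c_r=1$ otherwise. The letters $C,c$ denote positive constants. The symbol $\bar o$ denotes a term which is $O(K^{-c})$ uniformly in all indices and over $\mathcal M$. Note that $R^C\bar o=\bar o$.

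**Lemma 3.1.** *For large $n$ all continuation probabilities are at most one, and with $i=j_{r-1}$*
$$\mathbb EX_r=\mathbb E[\theta(x)(S_{j_r}-S_i)],\tag{3.1}$$
$$\operatorname{Var}X_r=\frac{\gamma K^3}{k_i}(p_r+\bar o),\qquad\mathbb E|X_r|^3\le L^C\frac{\sqrt{k_{j_r}}}{k_i^2},\tag{3.2}$$
$$\mathbb ET_r\le\frac{k_iL}{K^3R}(c_r+\bar o),\qquad T_r\le2k_J .\tag{3.3}$$

The sequential constant enters through $\mathbb E(\xi^2-1)_+=2\varphi(1)=2/\sqrt{2\pi e}$. It remains to divide the observations among the bands.

**Algorithm 2 (estimate and variance estimate).**

1. At $\lceil L^{1/4}\rceil$ independent uniform points observe $Z_{j_0},\dots,Z_{j_R}$. Let $\hat p_r,\hat w_r$ be the relative frequencies corresponding to $p_r,w_r$, each increased by $R^{-4}$.
2. Put $y_R=R^{-1/2}$. For $1\le r<R$ put $y_r=(1-3R^{-1/2})/R$ in the non-sequential case, and in the sequential case
$$y_r=\frac{1-3R^{-1/2}}{2\varphi(1)}\,\frac{\sqrt{\hat p_r/\hat w_r}}{\sum_{l=1}^{R-1}\sqrt{\hat p_l\hat w_l}} .$$
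3. For $1\le r\le R$ let $\bar X_r$ be the average of $N_r=\lceil K^3Rny_r/(Lk_{j_{r-1}})\rceil$ independent runs of Algorithm 1. Let $\bar X_0$ be the average of $S_0\hat\theta_0$ over $\lceil n/(K^3R)\rceil$ further uniform points.
4. With an independent $\xi$, return
$$\hat d_1=\sum_{r=0}^R\bar X_r+\Big(\frac{\gamma L}{nR^{1/4}}\Big)^{1/2}\xi,\qquad\hat v=\frac{\gamma L}{n}\Big(R^{-1/4}+\frac1R\sum_{r=1}^{R-1}\frac{\hat p_r}{y_r}\Big).$$

If more than $n-n/L$ observations would be needed, sampling is interrupted and $\hat d_1=0$.

The artificial term in step 4 is $o_{\mathbb P}(\sqrt{v_n})$. It only prevents a degenerate limit in (2.4) for curves which are easy to compare. In the non-sequential version no sampling decision depends on a response. Neither version uses $B$ or $W$.

## 4 Power and sample size

Fix $0<\epsilon<B$ and $0<\alpha<1$. We reject $H_0:d_1\ge\epsilon$ whenever
$$\hat d_1<\epsilon-z_{1-\alpha}\sqrt{\hat v}.\tag{4.1}$$
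A sequence of tests has *uniform asymptotic level* $\alpha$ if the limes superior of its maximal rejection probability under $H_0$ is at most $\alpha$. For $h>0$ let $\mathcal A_n(h)$ be the set of pairs in $\mathcal M$ with $d_1\le\epsilon-h\sqrt{v_n}$.

**Theorem 4.1.** *Let Assumptions 1–3 hold and consider either class of designs.*

*(a) The test (4.1) has uniform asymptotic level $\alpha$, and its rejection probability tends to $\alpha$ uniformly on $\{d_1=\epsilon\}$.*

*(b) Its minimal power over $\mathcal A_n(h)$ converges to $\Phi\big(h/\sqrt{\psi(\epsilon)}-z_{1-\alpha}\big)$. No sequence of designs in the class and tests of uniform asymptotic level $\alpha$ has asymptotically larger minimal power.*

*(c) In the sequential case, let $\Gamma(W)>0$ and $W(1-)<1-\epsilon/B$. Along all sequences in $\mathcal A_n(h)$ whose profiles converge to $W$, the asymptotic power of (4.1) is at least $\Phi\big(h/\sqrt{\Gamma(W)}-z_{1-\alpha}\big)$. For any neighbourhood $\mathcal U$ of $W$, no competitor as in (b) has asymptotically larger minimal power than this value over $\mathcal A_n(h)\cap\{W_n\in\mathcal U\}$.*

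Let $n(\Delta)$ be the smallest sample size for which some design and test have level $\alpha$ and power at least $1-\beta>\alpha$ on $\{d_1\le\epsilon-\Delta\}$. Apply (b) at nominal levels arbitrarily close to $\alpha$ and solve for $n$. This gives, as $\Delta\to0$,
$$n(\Delta)\sim\frac{\sigma^2(z_{1-\alpha}+z_{1-\beta})^2}{\Delta^2}\times
\begin{cases}\sqrt{\frac{2}{\pi e}}\,\big(1-\frac\epsilon B\big)^2\log\frac1\Delta&\text{(sequential)},\\[4pt]
4\big(1-\frac\epsilon B\big)\log\frac1\Delta\,\log\log\frac1\Delta&\text{(non-sequential)}.\end{cases}$$
The first factor is the classical sample size for comparing two means. The second is the exact asymptotic cost of comparing two entire curves without a model.

## 5 Proofs

We use the following assumptions.

**Assumption 1.** $\mathcal X$ is a compact subset of a Euclidean space with $\lambda(\mathcal X)=1$.

**Assumption 2.** $m_1,m_2$ are Borel functions with $|m_1-m_2|\le B$, where $B>0$ is fixed.

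**Assumption 3.** Given the random numbers and the earlier observations, $\eta_i\sim\mathcal N(0,\sigma_{\ell_i}^2)$, where $\sigma_1,\sigma_2>0$ are known.

Throughout, $\sigma=1$ and $n$ is sufficiently large. The definitions in Section 3 give
$$\delta(j_r-j_{r-1})=(1+\bar o)\frac LR,\qquad\log k_{j_r}=\Big(\frac rR+\bar o\Big)L .\tag{5.1}$$

### 5.1 Proof of Lemma 3.1

We argue conditionally on $x$ and integrate over $x$ at the end. By symmetry let $\vartheta=\theta(x)\ge0$, and put $u_j=\vartheta\sqrt{k_j}$. We regard all $Z_j$ and $\hat\theta_j$ as generated in advance, whether or not the run observes them.

*Continuation probabilities.* Clearly $\pi_i\le1$. Also $q_j(z)\le1$ if $g\equiv1$ or $|z|>2K$. In the remaining case put $Z'=\rho_jz+(1-\rho_j^2)^{1/2}\xi$. Since $\mathbb E(Z'^2-1)=\rho_j^2(z^2-1)$, Jensen's inequality gives
$$\mathbb Eg(Z')\ge\rho_j^2g(z)+(1-\rho_j^2)/L-\mathbb E\big[Z'^2\mathbf 1\{|Z'|>2K\}\big].$$
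The event $|Z'|>2K$ requires $|\xi|>K^{3/4}$. Hence the last term is smaller than $(1-\rho_j^2)/L\sim\delta/L$, and $q_j(z)\le1$.

*Mean.* Let $A_j$ indicate that the run continues after stage $j$. Whatever $\vartheta$ is, the law of $Z_{j-1}$ given $Z_j,Z_{j+1},\dots$ is $\mathcal N(\rho_jZ_j,1-\rho_j^2)$. Induction and the definition of $q_j$ therefore show that
$$\mathbb P(A_j=1\mid Z_j,Z_{j+1},\dots)=\pi_j(Z_j).\tag{5.2}$$
The $\hat\theta_j$ are independent of these variables. As $X_r=\sum_jA_{j-1}D_j/\pi_{j-1}(Z_{j-1})$, where the sum is over the band, (3.1) follows. Moreover,
$$0\le\vartheta-\vartheta\,\mathbb ES_j\le2\vartheta\,\Phi(K-u_j)\le CK/\sqrt{k_j}.\tag{5.3}$$
Thus $(\mathbb EX_r)^2=\bar o\,K^3/k_i$, and for the variance it suffices to compute the second moment.

*Changes of $S_j$.* Split $\{S_j\ne S_{j-1}\}$ into the part $E_j$ on which $|Z_l-u_l|\le\sqrt K$ for $l=j-1,j$, and the remaining part $F_j$. If $E_j$ is non-empty, then $u_j\ge K-\sqrt K$, so both $u_j-u_{j-1}$ and $u_{j+1}-u_j$ exceed $2\sqrt K$. It follows that on $E_j$
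$$S_{j-1}=0,\qquad S_j=1,\qquad u_{j-1}\le K+\sqrt K,$$
and that $u_{j-1}$, $u_j$ and $Z_{j-1}$ are all $(1+\bar o)K$. It also follows that the events $E_j$ are disjoint. Next,
$$\sum_{j=1}^J(1+u_j^3)\,\mathbb P(F_j)\le e^{-K/3}.\tag{5.4}$$
To see this, distinguish three ranges.

- If $u_j\le1$, then $\mathbb P(F_j)\le4e^{-(K-1)^2/2}\le Ce^{-K}/L$, and there are at most $J\le2L/\delta$ such indices.
- If $1<u_j\le3K$, then $\mathbb P(F_j)\le4e^{-K/2}$, and there are $O(\delta^{-1}\log K)$ such indices.
- If $u_j>3K$, then $\mathbb P(F_j)\le2\Phi(-u_{j-1}/2)$, and $u_j$ grows by a factor of at least $1+\delta/3$ per stage.

Outside $\bigcup_jF_j$ the sequence $(S_j)$ changes at most once, from $0$ to $1$. Hence the sum of $\mathbb P(E_j)$ over band $r$ integrates to $p_r+\bar o$, and
$$p_r=w_r-w_{r+1}+\bar o.\tag{5.5}$$

*Second and third moments.* Write $X_r=X'+X''$, where $X'$ contains the terms with $D_j\mathbf 1_{E_j}$ and $X''$ those with $D_j\mathbf 1_{F_j}$. Disjointness and (5.2) give
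$$\mathbb EX'^2=\frac{K^3}{k_i}\sum_j\mathbb E\Big[\mathbf 1_{E_j}\frac{k_{j-1}\hat\theta_j^2}{g(Z_{j-1})}\Big]=(1+\bar o)\frac{\gamma K^3}{k_i}\sum_j\mathbb P(E_j),$$
because $k_{j-1}\mathbb E\hat\theta_j^2=u_{j-1}^2+O(K)$. Put $\beta_j=k_j\mathbb E[D_j^2\mathbf 1_{F_j}]$. By (5.4), $\sum_j\beta_j\le CKe^{-K/3}$. In the sequential case we use $g\ge1/L$ and $L=K^8$ to get
$$\mathbb EX''^2\le\frac{K^3}{k_i}JL\sum_j\beta_j=\bar o\,\frac{K^3}{k_i}.$$
In the non-sequential case the $A_j$ are non-increasing and independent of the responses, so
$$\mathbb EX''^2\le\frac{K^3}{k_i}\sum_{j,l}(1+\delta)^{-|j-l|/2}\sqrt{\beta_j\beta_l}\le\frac{CK^3}{k_i\delta}\sum_j\beta_j=\bar o\,\frac{K^3}{k_i}.$$
This proves the variance formula. The description of $E_j$ and (5.4) also give $\mathbb E|D_j|^3\le CK^3k_j^{-3/2}$. The third moment bound now follows from
$$\mathbb E|X_r|^3\le J^2\sum_j(K^3Lk_j/k_i)^2\,\mathbb E|D_j|^3 .$$

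*Cost.* Stage $j$ uses $(1+\bar o)\delta k_{j-1}$ observations, including the separate batch and rounding. Hence $T_r\le2k_J$, and by (5.2)
$$\mathbb ET_r\le(1+\bar o)\frac{k_i}{K^3}\Big(K^3+\delta\sum_j\mathbb Eg(Z_{j-1})\Big).$$
For $g\equiv1$, (3.3) follows from (5.1). In the sequential case, $\mathbb Eg(Z_j)\le2\varphi(1)+\bar o$ if $u_j\le1/K$, and $\mathbb Eg(Z_j)=\bar o$ if $u_j\ge3K$. For the other $O(\delta^{-1}\log K)$ indices we use $g\le4K^2$. The first case occurs in the band only if $u_i\le1/K$, and then $\mathbb P(S_i=0)=1-\bar o$. This proves (3.3). ∎

### 5.2 Proof of Theorem 2.1

We always have $cR^{-3}\le y_r\le CR^6$. By (5.1), $k_{j_{R-1}}\le ne^{-L/(2R)}$, so rounding changes each $N_r$ by a factor $1+\bar o$. Let $\mathcal E$ be the event that $\hat p_r-p_r$ and $\hat w_r-w_r$ belong to $[0,2R^{-4}]$ for all $r$. Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le4R\exp(-2L^{1/4}R^{-8}).$$
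From now on we condition on an outcome of step 1 in $\mathcal E$.

*Interruption.* On $\mathcal E$ we have $\sum_{r=1}^Ry_rc_r\le1-2R^{-1/2}$. Step 1 and $\bar X_0$ use $O(n/R)$ observations. By (3.3) the expected total is therefore at most $n(1-R^{-1/2})$. The runs are independent and each costs $O(n/\sqrt L)$. Bernstein's inequality bounds the probability of an interruption by $\exp(-c\sqrt L/R)$, so we may analyse the uninterrupted algorithm.

*Normal approximation.* By (3.1) and (5.3), the squared bias of $\hat d_1$ is at most $CK^2/k_J=\bar o\,L/n$. We also have $\operatorname{Var}\bar X_0=\bar o\,L/n$, and by (3.2)
$$\operatorname{Var}\bar X_r=\frac{\gamma L}{n}\,\frac{p_r+\bar o}{Ry_r},\qquad1\le r\le R.\tag{5.6}$$
Since $\hat v\ge R^{-1/4}\gamma L/n$, the squared bias and the variances of $\bar X_0$ and $\bar X_R$ are $o(\hat v)$. The other terms of $\hat d_1$ have total variance
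$$\hat v+O(R^{-1}\gamma L/n)=(1+o(1))\hat v.$$
The third absolute central moments of the independent summands in $\bar X_1,\dots,\bar X_{R-1}$ add up to at most
$$8\sum_{r<R}N_r^{-2}\,\mathbb E|X_r|^3\le L^Cn^{-2}\sqrt{k_{j_{R-1}}}\le L^Cn^{-3/2}e^{-L/(4R)}=o(\hat v^{3/2}).$$
The artificial term is already normal, so Lyapunov's theorem proves (2.4).

*Size of $\hat v$.* Up to $\bar o$, the probability $w_r$ lies between $\lambda\{|\theta|\le k^{-1/2}\}$ and $\lambda\{|\theta|\le2Kk^{-1/2}\}$, where $k=k_{j_{r-1}}$. Also,
$$\lambda\{|\theta|\le a\}\le1-(d_1-a)/B\qquad(a\ge0).\tag{5.7}$$
In the non-sequential case, (5.5) and (5.7) give $\hat v/v_n\le w_1+o(1)\le1-d_1/B+o(1)$.

In the sequential case,
$$\hat v/v_n=2\Big(R^{-1/2}\sum_{r<R}\sqrt{p_rw_r}\Big)^2+o(1).$$
Suppose that the profiles converge to $W$. By (5.1), $w_r\to W(s)$ whenever $1-r/R$ tends to a continuity point $s\in(0,1)$. Divide $[0,1]$ at finitely many continuity points into closed intervals $I$, and write $W(I)$ for the mass of $I$. Grouping the indices with $1-r/R\in I$ and using (5.5) and the Cauchy–Schwarz inequality, we obtain
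$$\limsup_{n\to\infty}R^{-1/2}\sum_{r<R}\sqrt{p_rw_r}\le\sum_I|I|\sqrt{W(\max I)\,W(I)/|I|}.$$
The right side is the integral of a step function whose $L^2$-norm is at most one. As the mesh tends to zero, this function converges to $\sqrt{WW'}$ almost everywhere, and hence in $L^1$. This proves (2.5).

Finally, every sequence in $\mathcal M$ has a subsequence along which $d_1\to d$ and the profiles converge to some $W$. By (5.7), $\Gamma(W)\le W(1-)^2\le(1-d/B)^2$. This proves the uniform bound. ∎

### 5.3 Proof of Theorem 2.2

We first bound the information that any stopping rule can collect at one covariate. We then show that every design is asymptotically dominated by a single Gaussian shift experiment.

Let $(\xi_t)$ be a standard Brownian motion under $\mathbb E_0$, and put $\kappa=1/(4\varphi(1))$. Define $U=0$ on $[0,1]$ and
$$U(z)=2\kappa(z^2-1)\int_1^z\frac{\varphi(1)-y\varphi(y)}{(y^2-1)^2\varphi(y)}\,dy\qquad(z>1).$$
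The function $y\varphi(y)$ is maximal at $y=1$. Hence the integrand is non-negative and its singularity is removable. In particular $U\ge0$ and $U(1)=U'(1)=0$, and l'Hôpital's rule gives
$$U(z)\sim\frac1{2z^3\varphi(z)}\qquad(z\to\infty).\tag{5.8}$$
The special role of the boundary $|\xi_t|=\sqrt t$ is classical; see Breiman (1967).

**Lemma 5.1.** *Let $\omega\ge0$ be non-increasing and continuously differentiable on $[0,\infty)$, and put $V_t=\omega(t)\,t\,U(|\xi_t|/\sqrt t)$. Every bounded stopping time $\tau\ge1$ satisfies*
$$\mathbb E_0V_\tau\le\kappa\,\mathbb E_0\int_0^\tau\omega(t)\,dt .$$

*Proof.* For $z>1$ write $U=(z^2-1)F$. Then
$$\tfrac12U''-\tfrac z2U'+U=\frac{\big((z^2-1)^2\varphi F'\big)'}{2(z^2-1)\varphi}=\kappa .$$
Since $U'$ is locally Lipschitz, Itô's formula applies. With $z=|\xi_t|/\sqrt t$, it shows that $V_t$ has drift
$$\omega'(t)\,t\,U(z)+\kappa\,\omega(t)\mathbf 1\{z>1\}\le\kappa\,\omega(t).$$
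Localization and Fatou's lemma give $\mathbb E_0V_\tau\le\mathbb E_0V_{t_0}+\kappa\,\mathbb E_0\int_0^\tau\omega$ for $0<t_0<1$. By (5.8), $\mathbb EU(|\xi|)<\infty$, so $\mathbb E_0V_{t_0}\to0$ as $t_0\to0$. ∎

*The prior.* Fix a distribution function $W$ on $[0,1]$ with $W(0)>0$. Fix a compact set $A\subset(0,1)$ of positive measure such that $W$ is differentiable at every point of $A$, with $W'$ bounded away from $0$ and $\infty$ there. In the non-sequential case assume that $W'$ equals a constant $p$ on $A$. Define
$$
\begin{aligned}
&\text{sequential:}&b&=\mathbf 1_A\sqrt{WW'}/\beta,&\Gamma^*&=2\beta^2,\quad\text{where }\beta=\textstyle\int_A\sqrt{WW'},\\
&\text{non-sequential:}&b&=\mathbf 1_A/|A|,&\Gamma^*&=p|A|^2 .
\end{aligned}
$$
Put $H=\frac12\log n$ and $a(s)=Be^{-H(1-s)}$ for $0<s<1$. Put $a(0)=0$, and let $a(1)\in(0,B]$ be bounded away from zero as $n\to\infty$. Let $\mu$ be the image of $W$ under $a$, and define a signed measure $\nu$ by
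$$\int f\,d\nu=\int_A\frac{f(a(s))-f(0)}{a(s)}\,b(s)\,ds .$$
Then
$$\int d\nu=0,\qquad\int a\,\nu(da)=1,\qquad|\nu|\le Cn^{1/2-c}\mu,\tag{5.9}$$
where the last bound uses $\min A>0$ and $W(0)>0$. Finally, let
$$M_t=\int\cosh(a\xi_t)e^{-a^2t/2}\mu(da),\qquad\dot M_t=\int\cosh(a\xi_t)e^{-a^2t/2}\nu(da).$$

**Lemma 5.2.** *The inequality*
$$\mathbb E_0\big[\dot M_\tau^2/M_\tau\big]\le(1+o(1))\frac{\mathbb E_0[\tau M_\tau]}{\Gamma^*nv_n}$$
*holds uniformly over all bounded stopping times $\tau\ge1$ in the sequential case, and over all constants $\tau\ge1$ in the non-sequential case.*

*Proof.* Put $z=|\xi_\tau|/\sqrt\tau$, $u=a(s)\sqrt\tau$ and
$$\Lambda_u=\cosh(uz)e^{-u^2/2}=\frac{\varphi(z-u)+\varphi(z+u)}{2\varphi(z)}.$$
Then $ds=du/(Hu)$ and $M_\tau\ge W(0)+\int_A\Lambda_uW'\,ds$. For a threshold $z_0$ write $\dot M_\tau=I_1+I_2+I_3$, where
$$I_2=\mathbf 1\{z>z_0\}\int_{1<u\le H}\Lambda_u\frac ba\,ds,\qquad I_3=\int_{u>H}\Lambda_u\frac ba\,ds .$$
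We have $\Lambda_u\le e^{z^2/2}$, and $|\Lambda_u-1|\le u^2\cosh z$ for $u\le1$. Since $b\le CW'\le C$ on $A$,
$$|I_1|\le\frac{C\sqrt\tau}{H}\big(\cosh z+e^{z^2/2}\mathbf 1\{z\le z_0\}\big),\qquad\frac{I_3^2}{M_\tau}\le\frac{C\tau M_\tau}{H^2}.\tag{5.10}$$
The Cauchy–Schwarz inequality gives
$$\frac{I_2^2}{M_\tau}\le\frac\tau H\,\mathbf 1\{z>z_0\}\int_{1<u\le H,\ s\in A}\frac{b(s)^2}{W'(s)}\,\frac{\Lambda_u}{u^3}\,du .\tag{5.11}$$

*Sequential case.* Apply Lemma 5.1 with $\omega(t)=\int e^{-a^2t/2}\mu(da)$. Since $\omega(t)\le M_t$ and $M$ is a martingale,
$$\mathbb E_0V_\tau\le\kappa\,\mathbb E_0\int_0^\tau M_t\,dt=\kappa\,\mathbb E_0[\tau M_\tau].\tag{5.12}$$
If $s\in A$ and $u\le H$, then
$$\omega(\tau)\ge e^{-1/(2H^2)}\,W\big(s-2H^{-1}\log H\big)\ge(1-o(1))W(s).$$
This bound is uniform because $A$ is a compact set of continuity points of $W$.

As $z\to\infty$, $\int_1^\infty\Lambda_uu^{-3}du\sim1/(2z^3\varphi(z))$. Given $\zeta>0$, (5.8) allows us to fix $z_0$ such that this integral is at most $(1+\zeta)U(z)$ for $z>z_0$. As $b^2/W'=W/\beta^2$ on $A$, (5.11) becomes
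$$I_2^2/M_\tau\le(1+\zeta+o(1))\,V_\tau/(\beta^2H).$$
Both $M_\tau$ and $\omega$ are at least $W(0)$, and $\cosh^2z\le C(1+U(z))$. Hence $I_1^2/M_\tau\le CH^{-2}(\tau M_\tau+V_\tau)$. Now combine the three terms by Minkowski's inequality and use (5.12). The assertion follows because $\beta^2H/\kappa=\Gamma^*nv_n$ and $\zeta$ is arbitrary.

*Non-sequential case.* Here $z$ is distributed as $|\xi|$ and $\mathbb E_0M_\tau=1$. Choose $z_0^2=2\log H-6\log\log H$. By (5.10),
$$\mathbb E_0\big[(I_1^2+I_3^2)/M_\tau\big]\le\frac{C\tau}{H^2}\,z_0e^{z_0^2/2}=o\Big(\frac{\tau}{H\log H}\Big).$$
By (5.11),
$$\mathbb E_0\big[I_2^2/M_\tau\big]\le\frac{\tau}{\Gamma^*H}\int_1^\infty\frac{\mathbb P(|\xi+u|>z_0)}{u^3}\,du=\frac{(1+o(1))\,\tau}{2z_0^2\,\Gamma^*H}.$$
Since $2z_0^2H\sim nv_n$, the assertion follows. ∎

*The experiment.* Take $m_1=\sigma_1\theta$ and $m_2=-\sigma_2\theta$. An observation at $x$ from either group is then equivalent to one from $\mathcal N(\theta(x),1)$. Fix $0<\Gamma'<\Gamma^*$ and put $v=\Gamma'v_n$.

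Divide $\mathcal X$ into $n^4$ cells of equal measure. Let $\theta$ be constant on each cell, with independent symmetric values whose modulus has law $\mu+h\sqrt v\,\nu$. By (5.9) this is a probability measure for fixed $h\in\mathbb R$ and large $n$. The profile of $\theta$ converges to $W$ in probability, and
$$d_1=\int a\,\mu(da)+h\sqrt v+O_{\mathbb P}(n^{-2}).\tag{5.13}$$

Let $Q_h$ be the resulting law of the data, and let $\tau_i$ be the number of observations in cell $i$. Let $G_{i,k}$ be the value of $\sqrt v\,\dot M_k/M_k$ when $\xi_k$ is replaced by the sum of the first $k$ observations in that cell. Put $G_i=G_{i,\tau_i}$ and $\Sigma=\sum_iG_i^2$. The design cancels from likelihood ratios, so
$$\frac{dQ_h}{dQ_0}=\prod_i(1+hG_i).\tag{5.14}$$
We give the statistician one more observation $\xi'$, whose conditional law given the data is $\mathcal N\big(h\sqrt{(1-\Sigma)_+},1\big)$.

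**Lemma 5.3.** *For every sequence of designs in the given class, the log-likelihood ratio of the enlarged experiment is $h\Xi_n-h^2/2+o_{\mathbb P}(1)$ under $h=0$, where $\Xi_n\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* All expectations refer to $h=0$. By (5.9), $|G_{i,k}|\le e_n:=1/\log n$. Consider one cell on its own. Up to a stopping time $\tau$, its observations have density $M_\tau$ with respect to pure noise. Lemma 5.2 therefore provides a constant $\zeta>0$ such that
$$\mathbb EG_{i,\tau}^2\le(1-\zeta)\,\mathbb E\tau/n$$
for all stopping times $\tau\le n$ of the observations in this cell. In the non-sequential case only constant times are considered.

Put $\tau'=\min(\tau,\lceil ne_n\rceil)$ and $D=G_{i,\tau'}^2-(1-e_n)\tau'/n$. The bound $G_{i,\tau}^2\le e_n^2$ shows that $G_{i,\tau}^2-\tau/n\le D$. Furthermore,
$$|D|\le2e_n,\qquad\mathbb ED\le-(\zeta-e_n)\,\mathbb E\tau'/n,\qquad\mathbb E|D|\le2\,\mathbb E\tau'/n .$$
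Hence, for every fixed $t>0$ and large $n$, uniformly in $\tau$,
$$\mathbb E\exp\{t(G_{i,\tau}^2-\tau/n)\}\le1+t\,\mathbb ED+2t^2e_n\,\mathbb E|D|\le1 .\tag{5.15}$$

We next pass from one cell to all cells; a reduction of this kind for divergences appears in Lee and Valiant (2021). In the sequential case take, for each cell, the Snell envelope of $\exp\{t(G_{i,k}^2-k/n)\}$, $0\le k\le n$. This is the smallest supermartingale dominating that process, and by (5.15) it starts at $1$. Given the past data, the values of $\theta$ on different cells are independent. The conditional law of a new observation thus depends only on the history of its own cell, and the observation changes only the envelope of that cell. The product of the envelopes is consequently a supermartingale along any sequential design. Since $\sum_i\tau_i\le n$,
$$\mathbb E\,e^{t(\Sigma-1)}\le1 .\tag{5.16}$$
In the non-sequential case, (5.16) follows by conditioning on the design and multiplying the inequalities (5.15). As $t$ is arbitrary, $(\Sigma-1)_+=o_{\mathbb P}(1)$ and every exponential moment of $\Sigma$ remains bounded.

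Expanding (5.14) now gives the stated form of the log-likelihood ratio, with
$$\Xi_n=\sum_iG_i+\sqrt{(1-\Sigma)_+}\,\xi' .$$
For its limit we use the product argument of McLeish (1974). By (5.14), the polynomial $h\mapsto\mathbb E\prod_i(1+hG_i)$ equals $1$ near zero, and hence for all complex $h$. For real $h$, the expansion $\log(1+\mathrm iy)=\mathrm iy+y^2/2+O(|y|^3)$ shows that
$$\mathbb E\big[e^{\mathrm ih\Xi_n}\mid\text{data}\big]-e^{-h^2/2}\prod_i(1+\mathrm ihG_i)=o_{\mathbb P}(1).$$
The left side is bounded in modulus by $1+e^{h^2\Sigma/2}$, so it is uniformly integrable. Therefore $\mathbb Ee^{\mathrm ih\Xi_n}\to e^{-h^2/2}$. ∎

*Conclusion.* By monotone approximation we may assume that $\mathcal L$ is bounded and Lipschitz. We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). It states that in experiments as in Lemma 5.3, for every such loss, all estimates $\tilde h$ satisfy
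$$\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}\ \mathbb E_h\,\mathcal L(|\tilde h-h|)\ge\mathbb E\,\mathcal L(|\xi|).$$
Apply it to $\tilde h=(\tilde d_1-\int a\,d\mu)/\sqrt v$ and the loss $\mathcal L(\sqrt{\Gamma'}\,\cdot)$. By (5.13), the maximal risk over profiles in any neighbourhood of $W$ is asymptotically at least $\mathbb E\mathcal L(\sqrt{\Gamma'}|\xi|)$.

For (2.7) we may assume $\Gamma(W)>0$. Replace $W$ by $\eta+(1-\eta)W$, which belongs to $\mathcal U$ for small $\eta>0$. By inner regularity, $\eta$, $A$ and $\Gamma'$ can be chosen so that $\Gamma'$ is arbitrarily close to $\Gamma(W)$. This proves (2.7), and $W(s)=\sqrt s$ gives (2.6) in the sequential case. In the non-sequential case take $W(s)=\eta+(1-\eta)s$ and $A=[\eta,1-\eta]$, and let $\eta\to0$. ∎

### 5.4 Proof of Theorem 4.1

The test rejects if and only if
$$\frac{\hat d_1-d_1}{\sqrt{\hat v}}<\frac{\epsilon-d_1}{\sqrt{\hat v}}-z_{1-\alpha}.$$
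Thus (a) follows from (2.4). For a sequence in $\mathcal A_n(h)$, pass to a subsequence with $d_1\to d$. If $d<\epsilon$, the power tends to one. If $d=\epsilon$, the bounds for $\hat v$ in Theorem 2.1 give at least the power stated in (b) and (c).

For the converse, use the construction of Section 5.3 with a profile $W$ whose atom at $1$ exceeds $\epsilon/B$. Since $\int_{(0,1)}a(s)\,dW(s)\to0$, we can choose $a(1)\in(0,B]$, bounded away from zero, such that $\int a\,d\mu=\epsilon+1/n$. By (5.13), $H_0$ holds with probability tending to one under the prior with parameter $0$. Any competing test therefore has asymptotic level at most $\alpha$ under $Q_0$.

If $h'>h/\sqrt{\Gamma'}$, the prior with parameter $-h'$ is asymptotically concentrated on $\mathcal A_n(h)\cap\{W_n\in\mathcal U\}$. By Lemma 5.3, the Neyman–Pearson lemma and Le Cam's third lemma, the power under $Q_{-h'}$ is at most $\Phi(h'-z_{1-\alpha})+o(1)$.

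The approximation at the end of Section 5.3 now proves (c). For (b), take $W(s)=p\sqrt s$ on $[0,1)$ in the sequential case. In the non-sequential case take $W(s)=\eta+(p-\eta)s$ on $[0,1)$ and $A=[\eta,1-\eta]$, and let $\eta\to0$. In both cases let $p\uparrow1-\epsilon/B$. ∎

### 5.5 Proof of the statements in Remark 2.3

(a) Giles and Goda (2019, Theorems 1 and 2) provide a non-sequential estimate with mean squared error $O(\log^2N/N)$ from $N$ observations. In our model the constant depends only on $B$ and $\sigma$. Compute this estimate from $\lfloor n/L\rfloor$ reserved observations, and use it as $\hat d_1$ when Algorithm 2 is interrupted.

By Section 5.2, the conditional mean squared error of the uninterrupted estimate is $(1+o(1))\hat v$ on $\mathcal E$, where the bounds for $\hat v$ hold with deterministic remainders. By (5.6) it is always $O(R^3v_n)$. Both $\mathcal E^c$ and an interruption have probability $o(L^{-3})$. The substitute is independent of these events and has mean squared error $O(L^3/n)$. They therefore contribute $o(v_n)$.

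(b) Fix $n$, a design and a function $\theta$ from the prior. Let $\chi$ be the expected counting measure of the design points under $\theta$. The Kullback–Leibler divergence between the laws of the data under $\theta$ and $\theta'$ equals $\frac12\int(\theta-\theta')^2d\chi$. Polynomials bounded by $B$ on $\mathcal X$ approximate $\theta$ in $L^2(\lambda+\chi)$. They thus approximate the law of the data, the area and the profile simultaneously, to any accuracy.

(c) For fixed $\theta$ and $s<1$ we have $W_n(s)\to\lambda\{\theta=0\}$. Hence $W'=0$ almost everywhere and $\Gamma(W)=0$. ∎
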